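# The state dimension of external positivity tests for variation bounding Hankel operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict $(k-1)$-variation bounding of the Hankel operator of an $n$-th order discrete-time plant is known to be equivalent to the strict external positivity of $k$ compound systems, one of which has $\binom nk$ states. We prove that this dimension cannot be avoided. For $1\le k\le n-2$, every characterization by the (strict) external positivity of finitely many systems that depend semialgebraically on the plant contains a system with at least $\binom nk$ states. This holds even for stable plants with distinct positive poles. If also $2k\le n+1$, the largest dimension in the known characterization is therefore optimal. For non-strict $k$-sign consistency, the same bound holds if each test system has at most one dominant pole. An example with $4n+7$ states, built from Liouville-type constants, shows that this assumption cannot be dropped.

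## I. INTRODUCTION

A linear time-invariant system is externally positive if its impulse response is nonnegative [1]. Besides being useful in modelling and design, this property can express finer ones, in which a system operator limits the variation (number of sign changes) of its outputs.

Grussler and Sepulchre [2] characterized variation diminishing Hankel operators by the external positivity of *compound systems*. Grussler, Roth and Tong [3] treated variation bounding observability operators in the same way. Using [4], Liu, Ashani and Grussler [5] then characterized strictly $(k-1)$-variation bounding Hankel operators by $k$ generalized compound systems. For a plant of order $n$, each of these characterizations involves a system with $\binom nk$ states. For $n=20$ and $k=10$, this number is $184\,756$. The same growth has motivated compound-free sufficient conditions for $k$-contraction [6].

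We ask whether smaller systems could do the same job. The $k$-th compound system is generically minimal [2, Theorem 3], but this does not exclude tests with other impulse responses. Indeed, for variation diminishing, $k-1$ of the $k$ compound systems can be replaced by two matrix inequalities [2, Theorem 1]. Hardness results for external positivity [7], [8] do not settle the question either, since they concern the cost of checking a given system.

Our main result is that, for $k\le n-2$, *every* characterization of strict $(k-1)$-variation bounding by the external positivity of finitely many semialgebraically constructed systems needs $\binom nk$ states. The construction may use eigenvalues, case distinctions, matrix inequalities and arbitrary real constants. The bound is attained by [5] when $2k\le n+1$. For strict order-preserving variation diminishing, it is exact for all $k\le n-2$. To our knowledge, no lower bound over all such characterizations was known.

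The proof shows that some test system must share zeros with infinitely many Hankel minors, and then continues these zeros to complex plants with poles near the unit circle. It draws on three classical ideas: divisibility of exponential sums [9], the link between vertices of a Newton polytope and zero-free regions [10, Ch. 6], and the accumulation of zeros where two modes have equal modulus [11]. Common factors of recurrences at unrelated indices have been studied over number fields, by other methods, in [12], [13].

Section II defines the admissible tests. Section III proves the lower bound and its extensions, Section IV gives a small test for non-strict sign consistency, and Section V concludes.

## II. PRELIMINARIES

### A. Notations

Let $(k:l)=\{k,\dots,l\}$, and let $\mathcal I_{n,k}$ be the family of $k$-element subsets of $(1:n)$. For $I\subset(1:n)$ and $y\in\mathbb C^n$, put
$$y^I=\prod_{i\in I}y_i,\qquad y(I)=\sum_{i\in I}y_i,\qquad V_I(y)=\prod_{i,j\in I,\ i<j}(y_i-y_j)^2 .$$
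The unit vectors are $e_i$, and the complex unit circle is $\mathbb T$.

### B. System Operators

A real system $(A,b,c)$ of order $n$ has impulse response $g(t)=cA^{t-1}b$, $t\ge1$. It is *(strictly) externally positive* if $g(t)\ge0$ ($g(t)>0$) for all $t\geq1$. We identify its Hankel operator $\mathcal H_g$ with the matrix $(g(i+j-1))_{i,j\ge1}$. Its consecutive minors are
$$D_{j,t}=\det H_g(t+1,j),\quad t\ge0,\qquad\text{where } H_g(t,j)=\big(g(t+i+i')\big)_{i,i'=0}^{j-1}.$$

A matrix is *strictly $(k-1)$-variation bounding* if it maps each nonzero vector with at most $k-1$ sign changes to a vector with at most $k-1$ sign changes, whichever signs are assigned to the zeros of the image. It is *(strictly) $k$-sign consistent* if its $k$-minors have a common (strict) sign. It is *strictly $k$-positive* if all its minors of order at most $k$ are positive. For $\mathcal H_g$, the last property is equivalent to strict order-preserving $(k-1)$-variation diminishing [5, Proposition 4].

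**Proposition 1** ([5, Theorem 1 and Proposition 4], [2]). *Let $1\le k\le n$.*

1. *$\mathcal H_g$ is strictly $(k-1)$-variation bounding if and only if it is strictly $k$-sign consistent. This is equivalent to the strict external positivity of $k$ systems of orders $\binom n1,\dots,\binom nk$, whose entries are polynomials in $(A,b,c)$ and $\operatorname{sign}D_{k,0}$.*
2. *$\mathcal H_g$ is strictly $k$-positive if and only if $D_{j,t}>0$ for all $j\le k$ and $t\ge0$. The sequence $(D_{j,t})_{t\ge0}$ is the impulse response of a system of order $\binom nj$ whose entries are polynomials in $(A,b,c)$.*

We attribute the properties of $\mathcal H_g$ also to the plant $(A,b,c)$.

### C. External Positivity Tests

A map is *semialgebraic* if its graph is a finite Boolean combination of sets defined by real polynomial inequalities. It need not be continuous.

**Definition 1.** A *test of size $N$* consists of

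1. finitely many semialgebraic maps $(A,b,c)\mapsto(\hat A,\hat b,\hat c)$ from plants of order $n$ to *test systems* of order at most $N$, and
2. a formula that uses "and" and "or" to combine statements of the form "this test system is externally positive" and "this test system is strictly externally positive".

The test *accepts* a plant if the formula holds, and *rejects* it otherwise. The functions $h_s=\hat c\hat A^s\hat b$, $s\ge0$, of the plant are called *samples*.

Any semialgebraic side condition, such as the feasibility of a linear matrix inequality, can be expressed by a first-order test system. Both characterizations in Proposition 1 are tests. Without semialgebraicity, a first-order system could simply carry the answer. Without finiteness, one could use a first-order system for each minor.

A *Nash function* is an analytic semialgebraic function. It is algebraic over the field of rational functions. We use the following standard fact [14].

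**Proposition 2.** *Given finitely many semialgebraic functions on an open semialgebraic set $\Omega$, there is a nonzero polynomial $\delta$ such that each function is Nash, and has constant sign, on each of the finitely many connected components of $\Omega\setminus\{\delta=0\}$.*

## III. MAIN RESULTS

Throughout this section, $1\le k\le n-2$. Fix a nonempty open box $P\subset\{p:1>p_1>\dots>p_n>0\}$, however small, and let
$$\Omega=\{x=(w,p)\in\mathbb R^{2n}:\ p\in P,\ w_1\cdots w_n\ne0\}.$$
We identify $x$ with the stable minimal plant $(\operatorname{diag}(p),w,[1\ \cdots\ 1])$. The Cauchy–Binet formula gives
$$D_{j,t}(x)=\sum_{I\in\mathcal I_{n,j}}V_I(p)\,w^I\,(p^I)^t. \tag{1}$$

We first show that each $D_{k,\tau}$ defines its own irreducible piece of the boundary of the set of strictly $k$-positive plants.

**Lemma 1.** *Each $D_{k,\tau}$ is irreducible in $\mathbb C[w,p]$. For $n'>k$ and nonzero constants $\gamma_I$, the polynomial $\sum_{I\in\mathcal I_{n',k}}\gamma_Iy^I$ is also irreducible.*

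*Proof.* Suppose that $D_{k,\tau}=Q_1Q_2$. Each $w_i$ has degree one, so it occurs in exactly one factor. Let $J$ index those that occur in $Q_1$. Both factors are homogeneous in $w$, so $I\cap J$ has the same cardinality for all $I\in\mathcal I_{n,k}$. Since $1\le k<n$, this forces $J=\emptyset$ or $J=(1:n)$.

Thus one factor lies in $\mathbb C[p]$ and divides every $V_I(p)(p^I)^\tau$. Each $p_i$ is absent from one of these polynomials, so this factor is constant. The second claim follows from the argument in the first paragraph. ∎

**Lemma 2.** *For every integer $\tau\ge0$ there is an open set $W_\tau\subset\Omega$ with the following properties.*

1. *On $W_\tau$, we have $\partial D_{k,\tau}/\partial w_k>0$, and $D_{j,t}>0$ for all $j\le k$, $t\ge0$ with $(j,t)\ne(k,\tau)$.*
2. *The hypersurface $\Gamma_\tau=\{x\in W_\tau:D_{k,\tau}(x)=0\}$ is nonempty.*
3. *Every polynomial that vanishes on a nonempty open part of $\Gamma_\tau$ is divisible by $D_{k,\tau}$.*

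*Proof.* Fix $p\in P$ and choose a nonzero function
$$f(t)=\sum_{i=k}^{k+2}a_i(p_i/p_k)^t$$
with $f(\tau)=f'(\tau)=0$. A nonzero sum of $m$ real exponentials has at most $m-1$ real zeros, counted with multiplicity. Hence all $a_i$ are nonzero, and $\tau$ is the only zero of $f$ and is exactly double. Normalize $a_k=1$. Then $f(t)\to1$, so $f$ has a positive lower bound on the nonnegative integers other than $\tau$.

For small $\eta>0$, set
$$w_i=\begin{cases}1/\eta,&i<k,\\ a_i/V_{(1:k-1)\cup\{i\}}(p),&k\le i\le k+2,\\ \eta,&i>k+2,\end{cases}$$
and write $\bar D_{j,t}=D_{j,t}/(p_1\cdots p_j)^t$. By (1), uniformly in $t\ge0$,
$$\eta^{k-1}\bar D_{k,t}=f(t)+O(\eta),\qquad \eta^j\bar D_{j,t}\ge V_{(1:j)}(p)-O(\eta)\quad(j<k).$$
The second estimate holds because the terms with $I\subset(1:k-1)$ are positive, while the others are $O(\eta)$ after scaling.

The function $\eta^{k-1}\bar D_{k,\tau}$ is affine in $w_k$, with slope $V_{(1:k)}(p)+O(\eta)$. A change of $w_k$ by $O(\eta)$ therefore makes it vanish and preserves both estimates. Fixing a small $\eta$, we obtain $x^*\in\Omega$ at which $D_{k,\tau}=0$, the slope is positive, and all other $\bar D_{j,t}$ with $j\le k$ have a common positive lower bound.

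Each ratio $p^I/(p_1\cdots p_j)$ is either identically $1$ or lies in $(0,1)$. Thus $\bar D_{j,t}$ is continuous at $x^*$ uniformly in $t$. A small neighborhood $W_\tau$ of $x^*$ satisfies items 1 and 2.

For item 3, write $D_{k,\tau}=Q_1w_k+Q_0$, and let $R$ vanish on an open part of $\Gamma_\tau$. Division in $w_k$ gives $Q_1^mR=QD_{k,\tau}+R_0$ for some $m$, with $R_0$ independent of $w_k$. Since $\Gamma_\tau$ is a graph over an open set of the other variables, $R_0=0$. Lemma 1 now shows that $D_{k,\tau}$ divides $R$. ∎

By Proposition 1, the plants in $W_\tau$ with $D_{k,\tau}>0$ are strictly $k$-positive. Every point of $\Gamma_\tau$ is a limit of such plants.

**Example 1.** For $k=1$ and $p=(\frac12,\frac14,\frac18)$, the construction gives $g(t+1)=2^{-t}(1-2^{\tau-t})^2$. This is positive except at $t=\tau$.

The number $\binom nk$ enters through the next lemma.

**Lemma 3.** *Let $F(z)=\sum_{I\in\mathcal I_{n,k}}\gamma_Ie^{z(I)}$ with all $\gamma_I\ne0$, and let $Z\subset\mathbb C^n$ be its zero set.*

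1. *$Z$ contains a nonempty, dense, connected complex manifold $Z^\circ$.*
2. *If $E=\sum_{j=1}^m\beta_je^{\ell_j}\not\equiv0$, with complex linear forms $\ell_j$, vanishes on $Z$, then $m\ge\binom nk$.*
3. *$Z$ is not covered by finitely many real affine hyperplanes.*

*Proof.* *Item 1.* Let $\Phi(y)=\sum_I\gamma_Iy^I$, and let $Y$ be the set of zeros of $\Phi$ in $(\mathbb C\setminus\{0\})^n$ at which the gradient is nonzero. The polynomial $\Phi$ is irreducible and is not a monomial. Hence $Y$ is nonempty and is dense among the zeros with nonzero coordinates. It is connected, as is every irreducible complex variety [15].

Let $Z^\circ$ be the preimage of $Y$ under the coordinatewise exponential. It is dense in $Z$, and translations by $(2\pi\mathrm i\mathbb Z)^n$ permute its components transitively.

Since $k<n-1$, the polynomial $\Phi|_{y_i=0}$ is also irreducible and is not a monomial. It therefore has a zero with nonzero coordinates and nonzero gradient. The implicit function theorem gives a holomorphic curve in $\{\Phi=0\}$ through this point, parametrized by $y_i$. A small circle around $y_i=0$ gives a loop in $Y$ whose lift joins some $z$ to $z+2\pi\mathrm ie_i$. Each generator of the translation group thus fixes one component. As the group is abelian, it fixes all of them. Hence $Z^\circ$ is connected.

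*Item 2.* We may assume that the $\ell_j$ are distinct and all $\beta_j\ne0$. Consider the open convex cones
$$C_j=\{z:\operatorname{Re}\ell_j(z)>\operatorname{Re}\ell_{j'}(z)\text{ for all }j'\ne j\},$$
$$K_I=\{z:\operatorname{Re}z_i>\operatorname{Re}z_{i'}\text{ for all }i\in I,\ i'\notin I\}.$$
The union of the $C_j$ is dense. The $K_I$, $I\in\mathcal I_{n,k}$, are nonempty and disjoint. The complement $S$ of their union consists of the points whose $k$-th and $(k+1)$-th largest real parts coincide.

We claim that no $C_j$ meets $S$. Otherwise, since $C_j$ is open, it contains a point $z\in S$ at which exactly two coordinates $z_i,z_{i'}$ have that real part. Then $\operatorname{Re}z(\cdot)$ has exactly two maximizers in $\mathcal I_{n,k}$, of the form $I=J\cup\{i\}$ and $I'=J\cup\{i'\}$.

Let $r\to\infty$ through real values with $e^{r(z_i-z_{i'})}=1$. Locally uniformly in $\zeta\in\mathbb C$,
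$$e^{-rz(I')}F(rz+\zeta e_i)\to\gamma_Ie^\zeta+\gamma_{I'}.$$
By Hurwitz's theorem, there are bounded $\zeta_r$ with $rz+\zeta_re_i\in Z$. But $z\in C_j$ gives
$$e^{-r\ell_j(z)}E(rz+\zeta_re_i)=\beta_je^{\zeta_r\ell_j(e_i)}+o(1),$$
which is nonzero for large $r$. This contradiction proves the claim.

Being connected, each nonempty $C_j$ now lies in a single $K_I$. By density, each $K_I$ meets some $C_j$. Therefore $m\ge\binom nk$.

*Item 3.* Otherwise, a product of real affine functions vanishes on the connected analytic manifold $Z^\circ$, so one factor does. Then $\operatorname{Re}\ell$ is constant on $Z^\circ$ for some linear form $\ell\ne0$. Hence $\ell$ equals a constant $\lambda$ there. The two-term sum $e^{\ell}-e^\lambda$ vanishes on $Z$, which contradicts item 2 because $\binom nk\ge3$. ∎

We can now bound the order of any system that detects infinitely many of the hypersurfaces $\Gamma_\tau$. No relation is assumed between $\tau$ and the time $s$ at which the system detects $\Gamma_\tau$.

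**Lemma 4.** *Let $(\hat A,\hat b,\hat c)$ have order $N$ and Nash entries on a connected open semialgebraic set $U\subset\Omega$. Suppose that, for infinitely many $\tau$, some sample $h_s\not\equiv0$, $s=s(\tau)$, vanishes on a nonempty open part of $\Gamma_\tau\cap U$. Then $N\ge\binom nk$.*

*Proof.* We pass to subsequences of $\tau$ without changing notation.

*Step 1: a divisibility relation.* Multiplying $\hat A,\hat b,\hat c$ by a nonzero polynomial preserves the hypothesis. We may therefore assume that their entries are integral over $\mathbb C[x]$. These entries generate a finite extension of $\mathbb C(x)$ inside the fraction field of the analytic functions on $U$. Extend it to a finite Galois extension $L$ of $\mathbb C(x)$ that contains the eigenvalues of $\hat A$, and let $G$ be the Galois group.

The coefficients of $\prod_{\sigma\in G}(X-\sigma(h_s))$ lie in $\mathbb C(x)$ and are integral over $\mathbb C[x]$, so they are polynomials. Its constant term is, up to sign,
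$$R_s=\prod_{\sigma\in G}\sigma(h_s)\ne0.$$
Substituting $X=h_s$ shows that $R_s$ vanishes wherever $h_s$ does. By Lemma 2,
$$D_{k,\tau}\ \text{ divides }\ R_{s(\tau)}. \tag{2}$$

*Step 2: comparing $s$ and $\tau$.* Near any point of $\mathbb C^{2n}$ outside an algebraic hypersurface $\Sigma$, the minimal polynomial of a primitive element of $L$ has a holomorphic root. Choosing this root represents the elements of $L$ as meromorphic functions. By enlarging $\Sigma$, we can make any given finite set of nonzero elements holomorphic and zero-free near such points.

The conjugates of the entries of $\hat A,\hat b,\hat c$ are roots of fixed monic polynomials over $\mathbb C[x]$. They are therefore bounded by $C(1+\|x\|)^C$ for some constant $C$. It follows that $\deg R_s\le C|G|(s+2)$. Since $\deg D_{k,\tau}\ge\tau$, relation (2) allows us to assume
$$s/\tau\to\alpha\in(0,\infty].$$

*Step 3: choosing a base point.* For $s\ge N$, the Jordan form expresses each $\sigma(h_s)$ as a sum of at most $N$ terms $q_j(s)\mu_j^s$, with $\mu_j\in L\setminus\{0\}$ and $q_j\in L[s]$. Enlarge $\Sigma$ for all the $\mu_j$ and the nonzero coefficients of the $q_j$.

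A nonzero holomorphic function cannot vanish on a nonempty open part of $\mathbb T^n$, which in logarithmic coordinates is an open part of $\mathrm i\mathbb R^n$. We can thus choose $(w^0,p^0)\in(\mathbb C^n\times\mathbb T^n)\setminus\Sigma$. By Baire's theorem, after a small change of $w^0$, it has no zero entry and $R_{s(\tau)}(w^0,\cdot)\not\equiv0$ for all $\tau$.

From now on, fix $w=w^0$ and let $p$ range over a small ball $B$ around $p^0$. For each $\sigma$, merge the terms whose $\mu_j$ have a constant ratio on $B$. Suppressing the dependence on $\sigma$, we obtain
$$\sigma(h_s)=\sum_{j=1}^mf_{j,s}(p)\,\mu_j(p)^s,\qquad m\le N.$$
No ratio of two different $\mu_j$ is constant, and all $f_{j,s}$ lie in a fixed finite-dimensional space of holomorphic functions.

Along a subsequence, each $f_{j,s}$ is either always the zero function or never the zero function. Discard the terms of the first kind. At least one term remains, by the choice of $w^0$. By compactness of the unit sphere of the finite-dimensional space, we may assume
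$$f_{j,s}=\kappa_{j,s}\,(f_j+o(1)),\qquad \kappa_{j,s}>0,\quad f_j\not\equiv0,$$
locally uniformly on $B$.

Now move $p^0$ within $B\cap\mathbb T^n$ so that its entries are distinct, all $f_j(p^0)\ne0$, and all ratios $\mu_j/\mu_{j'}$, $j\ne j'$, have nonzero gradient at $p^0$. This is possible for all $\sigma$ at once, since it only requires avoiding the zeros of one nonzero holomorphic function.

*Step 4: rescaling.* Substitute $p_i=p_i^0e^{z_i/\tau}$. We may assume that $(p_i^0)^\tau\to\omega_i\in\mathbb T$. By (1), locally uniformly in $z\in\mathbb C^n$,
$$D_{k,\tau}\to F(z)=\sum_{I\in\mathcal I_{n,k}}V_I(p^0)(w^0)^I\omega^Ie^{z(I)}.$$
All coefficients are nonzero, so Lemma 3 applies to $F$ and its zero set $Z$. Likewise,
$$\sigma(h_s)=\sum_{j=1}^m\beta_{j,s}\,(1+o(1))\exp\Big(\frac s\tau\big(\ell_j(z)+O(1/\tau)\big)\Big) \tag{3}$$
locally uniformly. Here $\beta_{j,s}=\kappa_{j,s}f_j(p^0)\mu_j(p^0)^s\ne0$, and $\ell_j$ is the differential of $\log\mu_j$ at $p^0$ in logarithmic coordinates. By Step 3, the $\ell_j$ are distinct.

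By Hurwitz's theorem on a suitable complex line, each $z\in Z$ is a limit of zeros $z^{(\tau)}$ of the rescaled $D_{k,\tau}$. By (2), there is a $\sigma$ for which (3) vanishes at $z^{(\tau)}$ for infinitely many $\tau$.

Suppose that $\alpha=\infty$. First pass to a subsequence along which all the limits
$$\lambda_{jj'}=\lim\frac\tau s\log|\beta_{j',s}/\beta_{j,s}|$$
exist in $[-\infty,\infty]$, for all $\sigma$. At a zero of (3), the two largest terms have moduli within a factor $N$ of each other. Take logarithms, multiply by $\tau/s$, and pass to the limit. Each $z\in Z$ then satisfies
$$\operatorname{Re}(\ell_j-\ell_{j'})(z)=\lambda_{jj'}$$
for some $\sigma$ and some $j\ne j'$. This contradicts item 3 of Lemma 3.

Hence $0<\alpha<\infty$. Divide (3) by $\max_j|\beta_{j,s}|$. Along a subsequence, the result converges locally uniformly to
$$E_\sigma=\sum_{j=1}^m\beta_je^{\alpha\ell_j},\qquad\max_j|\beta_j|=1.$$
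Since the forms $\alpha\ell_j$ are distinct, $E_\sigma\not\equiv0$. The product $\prod_\sigma E_\sigma$ vanishes on $Z$. By item 1 of Lemma 3, one factor vanishes on all of $Z$. By item 2, $N\ge m\ge\binom nk$. ∎

These lemmas give our main result.

**Theorem 1.** *Let $1\le k\le n-2$. Suppose that a test of size $N$*

1. *accepts every strictly $k$-positive plant in $\Omega$, and*
2. *rejects every plant in $\Omega$ with $D_{k,t}=0$ for some $t$.*

*Then $N\ge\binom nk$. In particular, this holds for every test that characterizes strict $(k-1)$-variation bounding of $\mathcal H_g$.*

*Proof.* Apply Proposition 2 to the entries of all test systems on $\Omega$. For $\tau>\deg\delta$, Lemma 2 shows that $\Gamma_\tau$ meets some component $U$ of $\Omega\setminus\{\delta=0\}$. We claim:

$(\ast)$ At each $x\in\Gamma_\tau\cap U$, some sample vanishes that is not identically zero on $U$.

Write the formula as a disjunction of conjunctions. The point $x$ is a limit of strictly $k$-positive plants in $U$. Along a subsequence, these plants satisfy the same conjunction. By continuity, all samples of the systems in this conjunction are nonnegative at $x$. Since $x$ is rejected, one of the strict statements in the conjunction fails at $x$. Some sample of that system thus vanishes at $x$, and it is positive at the approximating plants. This proves $(\ast)$.

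There are only countably many samples. By Baire's theorem, one sample that is not identically zero on $U$ vanishes on a nonempty open part of $\Gamma_\tau\cap U$. There are finitely many components and test systems, so the same pair occurs for infinitely many $\tau$. Lemma 4 gives $N\geq\binom nk$. The last assertion follows from Proposition 1. ∎

The theorem also applies to certificates that are only sufficient for strict variation bounding, provided that they cover all strictly $k$-positive plants in $\Omega$. Comparison with the known tests gives exact values.

**Corollary 1.** *Let $1\le k\le n-2$. The least size of a test is exactly $\binom nk$ for*

1. *strict $(k-1)$-variation bounding of $\mathcal H_g$, if $2k\le n+1$;*
2. *strict $k$-positivity of $\mathcal H_g$, with no further restriction on $k$.*

*Proof.* Theorem 1 gives both lower bounds. If $2k\le n+1$, then $\binom nr\le\binom nk$ for all $r\le k$, so Proposition 1 gives the first upper bound.

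For the second, we use the strict form of [2, Theorem 1]: require that $H_g(1,k-1)$ and $H_g(2,k-1)$ be positive definite, and that $D_{k,t}>0$ for all $t$. This is a test of size $\binom nk$, and its conditions are necessary.

Conversely, if $H_g(t,k-1)$ is positive definite and $\det H_g(t,k)>0$, then $H_g(t,k)$ is positive definite. So is its trailing block $H_g(t+2,k-1)$. By induction, all $D_{j,t}$ with $j\le k$ are positive. ∎

For $k=1$, this says that strict external positivity in order $n\ge3$ has no test of size less than $n$.

### A. Polynomial Outputs

One may try to save states by giving the test systems nonlinear outputs $Q(\hat A^s\hat b)$, where $Q$ is a polynomial of degree at most $d$ whose coefficients are semialgebraic in the plant. The monomials of degree at most $d$ in $N$ states obey a linear system of order $\binom{N+d}d$. Under the hypotheses of Theorem 1, we therefore have
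$$\binom{N+d}{d}\ge\binom nk .$$
For fixed $d$ and $k=\lfloor n/2\rfloor$, the number of states remains exponential in $n$.

### B. Observability Operator

The bound transfers to the observability operator, whose matrix has the rows $cA^t$, $t\ge0$.

**Corollary 2.** *For $1\le k\le n-2$, every test on observable pairs $(A,c)$ of order $n$ that characterizes strict $k$-sign consistency of the observability operator has size at least $\binom nk$.*

*Proof.* For a plant in $\Omega$, the matrix $T=[b\ \ Ab\ \cdots\ A^{n-1}b]$ is invertible. Apply the test to the observable pair $(T^{-1}AT,cT)$. Its observability matrix consists of the first $n$ columns of $\mathcal H_g$, so the composed test satisfies both hypotheses of Theorem 1. ∎

The test systems of [3, Theorem 2] have orders $\binom nr$ with $r\le k$. They attain this bound when $2k\le n+1$.

### C. Non-strict Case

Theorem 1 uses the verdict of the test on the hypersurfaces $\Gamma_\tau$. This can be avoided under a condition on the poles of the test systems. The compound systems of [5] satisfy it, since their poles are positive on $\Omega$.

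**Theorem 2.** *Let $1\le k\le n-2$, and consider a test of size $N$ whose formula may also contain negations. Suppose that, on $\Omega$,*

1. *the transfer function of each test system has at most one pole of maximal modulus, of any multiplicity;*
2. *the test accepts every strictly $k$-positive plant;*
3. *the test rejects every plant whose minors $D_{k,t}$ take both signs.*

*Then $N\ge\binom nk$. In particular, this holds for tests that satisfy item 1 and characterize $k$-sign consistency of $\mathcal H_g$.*

*Proof.* Write each transfer function in lowest terms, with a monic denominator. Its degree and coefficients are semialgebraic in $x$. So are its dominant pole $\mu$, which is real, the multiplicity $d$ of $\mu$, and the leading Laurent coefficient at $\mu$. Include these functions when choosing $\delta$, setting them to zero where they are undefined.

Consider a component $U$. If there is no pole, or if $\mu=0$, then $h_s=0$ for $s\ge N$. Otherwise, the remaining poles stay locally within a disc of radius less than $|\mu|$. The residue theorem then gives
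$$h_s(x)=\kappa(x)\,s^{d-1}\mu(x)^s\,(1+o(1))$$
locally uniformly on $U$, with $\kappa$ continuous and zero-free. In both cases, each point of $U$ has a neighborhood on which all but finitely many samples have constant sign.

If $(\ast)$ failed at some $x\in\Gamma_\tau\cap U$, every sample would have constant sign on a common neighborhood of $x$. The verdict would be constant there. By Lemma 2, however, the test accepts on one side of $\Gamma_\tau$ and rejects on the other. Thus $(\ast)$ holds, and the proof of Theorem 1 applies. ∎

## IV. EXAMPLE

The pole condition in Theorem 2 cannot be omitted. Modes of equal modulus make positivity depend on Diophantine approximation, as exploited in [8]. We use Liouville-type frequencies to store an arbitrary closed set in a small system.

**Proposition 3.** *For all $1\le k\le n$, there is a single test system of order $4n+7$ that is externally positive if and only if $\mathcal H_g$ is $k$-sign consistent. Its matrices $\hat A,\hat b$ are real constants, and $\hat c$ is polynomial in the plant.*

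*Proof.* Let $\xi\in\mathbb R^{2n}$ collect $g(1),\dots,g(n)$ and the non-leading coefficients of the characteristic polynomial of $A$. Each $g(t)$ is a polynomial in $\xi$. Hence $k$-sign consistency means $\xi\in\mathcal S$ for a closed set $\mathcal S$. Put
$$d=2n+2,\qquad m(\xi)=\frac{(1,\xi_1,\dots,\xi_{2n},\|\xi\|^2)}{1+\|\xi\|^2}\in[-1,1]^d.$$

The complement of $\mathcal S$ is a countable union of open balls whose concentric doubles also avoid $\mathcal S$. For such a ball, with center $\xi_0$ and radius $r$, choose $v\in[-1,1]^d$ so that $v^{\mathsf T}m(\xi)$ is a positive multiple of
$$\frac{\|\xi-\xi_0\|^2-2r^2}{1+\|\xi\|^2}.$$
There is a margin $\epsilon>0$ such that $v^{\mathsf T}m\ge\epsilon$ on $\mathcal S$ and $v^{\mathsf T}m\le-\epsilon$ on the ball.

Let $s_1$ be a sufficiently large power of two, and let $s_{l+1}=s_l4^{s_l}$. List the vectors $v$ as an infinite sequence $v_1,v_2,\dots$ with margins
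$$\epsilon_l>60d\,2^{-s_l}.$$
This can be arranged by inserting copies of $(1,0,\dots,0,1)$. For this vector $v^{\mathsf T}m=1$, and we assign it margin $1$ and the empty ball.

Next, let
$$\theta=\sum_{l\geq1}1/s_l,\qquad M(s)=8^s\sin^2(\pi s\theta).$$
The $j$-th partial sum of $\theta$ has reduced denominator $s_j$, and the remainder is at most $2/s_{j+1}$. Consequently,
$$M(s_l)\le4\pi^22^{-s_l}.$$
Moreover, $\operatorname{dist}(s\theta,\mathbb Z)\ge1/(2s_j)$ whenever $0<s<2s_j$ and $s\ne s_j$. For $s_l<s<s_{l+1}$, apply this with $j=l$ if $s<2s_l$, and with $j=l+1$ otherwise. In both cases $\operatorname{dist}(s\theta,\mathbb Z)\ge2^{-s}/s$. Hence, as $s_1$ is large,
$$M(s)\ge2^s/s^2>d\qquad(s_l<s<s_{l+1}).$$

For $i\in(1:d)$, choose $\phi_{i,l}\in[0,1)$ successively so that
$$\cos\Big(2\pi s_l\sum_{j\le l}\phi_{i,j}/s_j\Big)=(v_l)_i,$$
and put $\theta_i=\sum_l\phi_{i,l}/s_l$. Then $\cos(2\pi s_l\theta_i)$ differs from $(v_l)_i$ by at most $4\pi4^{-s_l}$. Define
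$$h(s)=(1+\|\xi\|^2)\Big(M(s)+\sum_{i=1}^dm_i(\xi)\cos(2\pi s\theta_i)\Big),\qquad s\ge s_1.$$
After a time shift, this is the impulse response of a system of the stated form, with $3+2d=4n+7$ states.

If $s$ is none of the $s_l$, then $h(s)>0$ for every $\xi$. At $s=s_l$, the second factor differs from $v_l^{\mathsf T}m(\xi)$ by at most
$$4\pi^22^{-s_l}+4\pi d\,4^{-s_l}<\epsilon_l.$$
It is therefore positive on $\mathcal S$ and negative on the $l$-th ball. Hence $h\ge0$ if and only if $\xi\in\mathcal S$. ∎

This system has three poles of modulus $8$. It is of no numerical use, since its frequencies are needed to infinite precision. It does show how much freedom Definition 1 allows. For $n=20$ and $k=10$, sign consistency has a test of size $87$, while the least size for strict sign consistency is $184\,756$.

## V. CONCLUSION

For $1\le k\le n-2$, every finite semialgebraic external positivity test for strict $(k-1)$-variation bounding of the Hankel operator needs a system with at least $\binom nk$ states. The generalized compound systems of [5] attain this bound when $2k\le n+1$. The same bound applies to strictly sign consistent observability operators and, under a dominant-pole condition that cannot be omitted, to non-strict Hankel sign consistency.

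These results concern state dimension and do not bound the running time of algorithms of other kinds. We have not treated $k\ge n-1$, the matching upper bound for variation bounding when $2k>n+1$, or the least total order of all test systems.
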